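# Coupling-Independent Tolerance to Control Mismatch in Linearized Hybrid AC/DC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how far the converter controls on a DC network may differ if a hybrid AC/DC system must be stable for all line strengths, inertias, and DC capacitances. We use the reduced-order small-signal model of Saba and Groß, with passive buses whose damper winding or derivative time constants are at least $\gamma$. The converters on each DC network use proportional-derivative control with a common steady-state gain. We show that every topology tolerates a mismatch of the converter time constants equal to a positive fraction of $\gamma$. Up to factors polynomial in the number of DC terminals, this fraction is the reciprocal of a dynamic power transfer distribution factor. It equals $1$ for a single HVDC link, and $1/h$ for a radial interconnection with $h$ DC networks in series. For $N$ DC lines, its worst-case value is $\varrho^{-N+o(N)}$, where $\varrho\in[10/9,\sqrt2]$ is the growth rate, per capacitor, of the largest voltage gain of an RC circuit. In particular, one converter mistuned by an exponentially small amount can destabilize a synchronous grid with $N$ embedded HVDC links and widely spread line strengths.

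## I. Introduction

High voltage DC (HVDC) links increasingly operate inside synchronous areas as well as between them. When their converters are grid-forming, the resulting dynamics couple AC frequencies and DC voltages across the whole system. Converters are supplied and tuned by different parties, so a useful stability guarantee must allow their controls to differ.

For AC systems, scalable conditions for heterogeneous devices are available [2]–[4]. For hybrid systems, passivity conditions have been derived for interlinking converters [5]. Dual-port grid-forming control has been analyzed under restrictions on the gains and on the AC topology [6], [7]. The closest work is that of Saba and Groß [1]. They model damper windings by a derivative term and allow arbitrary topologies, provided that the controls on each DC network are sufficiently coherent. For any fixed nonzero mismatch, their coherence condition fails once the DC conductances are scaled up far enough.

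This suggests that arbitrarily strong coupling requires identical controls. However, the damper windings of [1] supply a phase margin that does not shrink with the coupling. We therefore ask how much mismatch this margin absorbs when line strengths, inertias, and capacitances are unknown.

Our main contribution is an answer for every topology, up to polynomial factors, for passive buses with derivative action and proportional-derivative controls that share a steady-state gain on each DC network. The tolerance is always positive, with a lower bound that is independent of the size of the AC system. We compute it exactly for radial interconnections and for one HVDC link in an arbitrary AC grid. We also show that loops through both AC and DC lines can make it exponentially small, and we identify the exponent with a constant of passive circuit theory. The numerical value of that constant is bounded but not determined.

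Several ingredients are classical. RC circuits can have voltage gain above one, and cascading compounds it [8]–[10]. What is new here is that this gain governs stability under control mismatch. Our sufficiency proof rescales by a kernel vector and bounds a skew-symmetric form cycle by cycle, an idea from the theory of nonreversible Markov chains [11]. A different loss of stability with network size, in consensus on directed graphs, is studied in [12].

Sec. II recalls the model, and Sec. III introduces the distribution factors. Sec. IV states the stability results, which Sec. V applies to common architectures. Sec. VI concludes. All proofs are in the Appendix.

## II. Review of the Hybrid AC/DC System Model

We write $\mathrm j$ for the imaginary unit, $\overline{\mathbb C}_+$ for the closed right half-plane, $\mathbf e_a$ for the unit vectors, and $\mathbf 1$ for the vector of ones.

### A. AC and DC Networks

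A *topology* $\mathcal G$ is a connected graph on $n$ buses whose edges are AC lines or DC lines. It has at least one DC line, and at most one line of each type between two buses. *Line strengths* are positive susceptances $b^{\rm ac}_e$ and conductances $g^{\rm dc}_e$. They define Laplacians $L_{\rm ac},L_{\rm dc}\in\mathbb R^{n\times n}$.

The AC subnetworks are the $n_{\rm ac}$ components of the AC graph, including isolated buses. The DC subnetworks are the $n_{\rm dc}$ components of the DC graph with at least two buses, and we call their buses *terminals*. DC subnetwork $r$ has $m_r$ terminals and Laplacian $L^r_{\rm dc}\in\mathbb R^{n\times n}$. Let $m=\sum_r m_r\ge2$.

The *interconnection graph* has one vertex per subnetwork. Each terminal gives an edge between its AC subnetwork and its DC subnetwork. The cycle rank
$$\mu=m-n_{\rm ac}-n_{\rm dc}+1$$
of this graph counts the independent *mixed loops*. It is at most the number of DC lines. If $\mu=0$, we call $\mathcal G$ *radial* and let $h$ be the largest number of DC subnetworks on a path of the interconnection graph. The subnetworks of a radial topology may themselves be meshed.

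### B. Closed-loop Dynamics

As in [1], bus $i$ is described by real rational functions $g_i(s)$ and $k_i(s)$. At a converter, $g_i$ maps power to DC voltage and $k_i$ maps DC voltage to frequency. At a machine, $g_i$ models the rotor and turbine, and $k_i=1+\gamma_is$ models the damper windings. With $q_i=g_i^{-1}k_i^{-1}$ and $K=\operatorname{diag}(k_i)$, the transfer function from power disturbances to frequencies is
$$H(s)=\Big(\operatorname{diag}(q_i(s))+L_{\rm dc}K^{-1}(s)+\tfrac1sL_{\rm ac}\Big)^{-1}.\tag{1}$$
The system is *stable* if $H$ and $K^{-1}H$ belong to $\mathscr H_\infty$.

## III. Dynamic Distribution Factors

### A. Definition and Bounds

Fix line strengths and a number $\tau_r\ge0$ for each DC subnetwork. For $p\in\overline{\mathbb C}_+\setminus0$, let
$$z_r=\frac{p}{1+\tau_rp},\qquad \tilde L(p)=\sum\nolimits_rz_rL^r_{\rm dc},\qquad L_0(p)=L_{\rm ac}+\tilde L(p).$$
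The matrix $L_0$ is a complex symmetric Laplacian with weights $w_e=b^{\rm ac}_e$ and $w_e=z_rg^{\rm dc}_e$. These weights lie in one closed quadrant. Hence $x^*L_0x=0$ only for constant $x$, and $\ker L_0$ is spanned by $\mathbf 1$.

For buses $a,b$ and a terminal $i$ of subnetwork $r$, define
$$L_0u=\mathbf e_a-\mathbf e_b,\qquad \phi^{ab}_i=(\tilde Lu)_i,\qquad \Phi^{ab}_i(p)=\frac{\phi^{ab}_i}{1+\tau_rp}.\tag{2}$$
Thus $\phi_i^{ab}$ is the power that enters the DC network at $i$ when unit power is sent from $a$ to $b$. Let $\Lambda(\mathcal G)$ be the supremum of $|\Phi_i^{ab}(p)|$ over $a,b,i,p$, all $\tau_r$, and all line strengths.

**Lemma 1.** *It holds that $1\le\Lambda(\mathcal G)\le2^{\mu/2}$. If all $\tau_r$ are equal, and the strengths of any two lines of the same type differ by a factor of at most $\kappa$, then $|\Phi_i^{ab}(p)|\le1+n\sqrt{2\kappa}$.*

### B. Relation to RC Circuits

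With real weights, a distribution factor cannot exceed one. The phase shift between AC and DC weights removes this bound.

An *RC circuit* is a connected graph whose edges are resistors, with positive admittance, or capacitors, with positive imaginary admittance. Impose $v_1=1$ and $v_2=0$ at two nodes, and Kirchhoff's current law at all others. The *gain* of the circuit is $\max_{a,b}|v_a-v_b|$. Let $A_N$ be the supremum of the gain over circuits with at most $N$ capacitors and any number of resistors.

**Lemma 2.** *For every $N\ge1$:*

1. *A topology with at most $N$ DC lines has $\Lambda\le NA_N$.*
2. *For each $A<A_{N-1}$, there is a network with a connected AC graph and at most $N$ DC lines, no two sharing a bus, in which some $|\Phi_i^{ab}(\mathrm j)|>A$ with all $\tau_r=0$.*

*Moreover, $\varrho=\lim_{N\to\infty}A_N^{1/N}$ exists and $10/9\le\varrho\le\sqrt2$.*

## IV. Stability Analysis

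### A. Analytical Stability Conditions

The following conditions involve a constant $\gamma>0$.

**Condition 1 (Bus dynamics).** *For every bus $i$:*

1. *$k_i^{-1}\in\mathscr H_\infty$, $g_ik_i$ is proper, and $q_i$ has no pole in $\overline{\mathbb C}_+$;*
2. *$\Re\, q_i(s)>0$ on $\overline{\mathbb C}_+\setminus0$;*
3. *$\Re\big((1+\gamma s)q_i(s)\big)\ge0$ on $\overline{\mathbb C}_+$.*

*In addition, $\sum_iq_i(0)>0$.*

**Condition 2 (Terminal controls).** *Each terminal $i$ of DC subnetwork $r$ has $k_i(s)=\alpha_r(1+T_is)$, where $\alpha_r>0$ and $T_i\ge\gamma$.*

Apart from properness and item 3, Condition 1 corresponds to the bus condition of [1]. Item 3 says that a bus stays passive when a lead with time constant $\gamma$ is removed from it. Condition 2 is the control structure used in the simplified conditions of [1]. Dividing the conductances of subnetwork $r$ by $\alpha_r$, with the $q_i$ held fixed, lets us take $\alpha_r=1$ without changing $H$. We do so from now on.

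Let $\delta_r$ be the largest difference $|T_i-T_l|$ within subnetwork $r$. The *mismatch* is $\delta=\max_r\delta_r$. Time constants on different DC subnetworks need not be close.

A *system on $\mathcal G$* consists of line strengths, a constant $\gamma$, and bus dynamics that satisfy Conditions 1 and 2. It may include extra buses, each attached to a bus of $\mathcal G$ by one AC line, as a rotor bus is attached to its stator bus in [1]. Such buses do not change $m$, $\mu$, $h$, or $\Lambda$. The *tolerance* of the topology is
$$\varepsilon(\mathcal G)=\inf\{\delta/\gamma:\ \text{unstable systems on }\mathcal G\}.$$
Rescaling time shows that the same value results if $\gamma$ is prescribed.

**Theorem 1 (Stability for all coupling strengths).** *Every system on $\mathcal G$ with*
$$\delta\le\frac{\gamma}{4m^2\Lambda(\mathcal G)}$$
*is stable. In particular, $\delta\le\gamma\,2^{-\mu/2}/(4m^2)$ suffices.*

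The dependence on $\Lambda$ is necessary for every topology.

**Theorem 2 (Instability caused by one converter).** *For each $\epsilon>(4m+1)/\Lambda(\mathcal G)$, there is a system on $\mathcal G$ with $\delta=\epsilon\gamma$ whose transfer function $H$ has a pole with positive real part. Retuning one converter of this system gives $\delta=0$. Consequently,*
$$\frac1{4m^2}\le\varepsilon(\mathcal G)\,\Lambda(\mathcal G)\le4m+1.$$

Next, let $\varepsilon_N$ be the infimum of $\varepsilon(\mathcal G)$ over topologies with at most $N$ DC lines.

**Theorem 3 (Exponential decay of the tolerance).** *For all $N\ge1$,*
$$\frac1{16N^3A_N}\le\varepsilon_N\le\frac{8N+1}{A_{N-1}},$$
*and hence $\varepsilon_N=\varrho^{-N+o(N)}$. The upper bound already holds for systems with one synchronous area and only point-to-point DC links, in which $k_i=1+\gamma s$ at all buses but one.*

### B. Exact Stability Conditions

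In two cases the polynomial gap can be closed.

**Theorem 4 (Exact tolerances).**

1. *If $\mathcal G$ is radial, then $\varepsilon(\mathcal G)=1/h$. A system on $\mathcal G$ is stable whenever the $\delta_r$ along each path of the interconnection graph sum to at most $\gamma$.*
2. *If $\mathcal G$ has exactly one DC line, then $\varepsilon(\mathcal G)=1$. A system on $\mathcal G$ is stable whenever $\delta\le\gamma$.*

## V. Application to Common Devices and Architectures

### A. Bus-Level Conditions

Suppose that $g_i^{-1}$ is positive real and that $k_i$ is a positive multiple of $1+T_is$ with $T_i\ge\gamma$. Then $(1+\gamma s)q_i$ is a convex combination of $q_i$ and $(1+T_is)q_i$, so Condition 1.3 follows from Condition 1.2.

This covers the models in [1] of synchronous condensers, dual-port PV and HVDC converters, and droop-controlled batteries with DC voltage regulation. It also covers synchronous generators that satisfy Condition 1.2. For these devices, $\gamma$ can be taken as the smallest damper winding or derivative time constant. A virtual synchronous machine with positive inertia and no derivative action violates Condition 1.3 and is not covered.

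### B. One HVDC Link

By Theorem 4, the rule $|T_1-T_2|\le\gamma$ guarantees stability whether the link joins two areas or is embedded in one. It applies for arbitrarily large DC conductance, where the coherence condition of [1] fails unless $T_1=T_2$.

A limiting case illustrates the threshold. Connect a condenser with damper constant $\gamma$ stiffly to terminal 1, and connect terminal 2 to an infinite bus through an AC line. For a stiff link with negligible capacitance, the characteristic polynomial is
$$s^2(1+T_1s)+\omega^2(1+\gamma s)(1+T_2s),$$
where $\omega^2$ is the ratio of line susceptance to inertia. By Routh's test, it is stable exactly when $T_1<(\gamma+T_2)(1+\omega^2\gamma T_2)$. This holds for all $\omega>0$ exactly when $T_1-T_2\le\gamma$.

### C. Many HVDC Links

A chain of $N$ links between $N+1$ separate areas tolerates the mismatch $\gamma/N$. If $N$ links are embedded in one area, the worst-case tolerable mismatch falls to $\gamma\varrho^{-N+o(N)}$. A mistuned converter then acts as a small series source, and the correctly tuned links amplify its effect as the capacitors of an RC circuit would.

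This worst case requires widely spread line strengths or a very large network. Suppose that the strengths of lines of the same type differ by a factor of at most $\kappa$. Lemma 1 and the proof of Theorem 1 then give stability whenever the time constants of all terminals lie in one interval of length
$$\frac{\gamma}{4m^2(1+n\sqrt{2\kappa})}.\tag{3}$$
This bound is also unchanged when all DC conductances are scaled by a common factor.

## VI. Conclusion

Under Conditions 1 and 2, damper windings and derivative control absorb a control mismatch that does not vanish with strong DC coupling. We characterized this tolerance up to polynomial factors for every topology, and exactly for radial topologies and single links. Its worst case decays exponentially in the number of DC lines, at the rate at which the gain of RC circuits grows.

The value of $\varrho$ and the sharp polynomial factors remain open. The results concern the reduced-order model (1), which omits line dynamics and inner control loops, and the unstable examples use extreme parameter ratios. Extending the tolerances to the line dynamics of [4] is a natural next step.

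## Appendix

### A. Preliminary Results

Let $y_i=sq_i$ and
$$L(s)=L_{\rm ac}+sL_{\rm dc}K^{-1}(s),\qquad Y(s)=sH^{-1}(s)=\operatorname{diag}(y_i)+L(s).$$
Then $\mathbf 1^{\mathsf T}L=0$. Let $\mathcal Q$ be the closed first quadrant without the origin. Lemmas 3–5 assume Conditions 1 and 2.

**Lemma 3.** *If $Y(s)$ is nonsingular on $\mathcal Q$, the system is stable.*

*Proof.* By conjugation, $H$ has no pole in $\overline{\mathbb C}_+\setminus0$. Since $H$ is rational and $K^{-1}\in\mathscr H_\infty$, it remains to bound $H$ for real $s\to0^+$ and $s\to+\infty$.

For $0<s\le1$ and real $x$,
$$x^{\mathsf T}H^{-1}x\ge x^{\mathsf T}\big(\operatorname{diag}(q_i(0))+L_{\rm dc}+L_{\rm ac}\big)x-O(s)\|x\|^2.$$
The matrix on the right is positive definite, because the network is connected and the $q_i(0)$ are nonnegative and not all zero. Thus $H$ is bounded as $s\to0^+$.

For $s>0$, multiply $H^{-1}x$ on the left by $\operatorname{sign}(x)^{\mathsf T}$. Every line contributes a nonnegative amount, so $\sum_iq_i(s)|x_i|\le\|H^{-1}x\|_1$. Each $1/q_i$ is proper, so $H$ is bounded as $s\to+\infty$. ∎

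For $s\in\mathcal Q$, define
$$p=\frac{s}{1+\gamma s},\qquad \theta=\arcsin(\gamma|p|)\in(0,\pi/2).\tag{4}$$

**Lemma 4.** *For $s\in\mathcal Q$ and $T\ge\gamma$, we have $\arg\frac{s}{1+Ts}\in[0,\frac\pi2-\theta]$. Moreover, $y_i\ne0$ and $\arg y_i\in[0,\pi-\theta]$.*

*Proof.* The argument of $1/(T+1/s)$ lies in $[0,\pi/2)$ and is nonincreasing in $T$. At $T=\gamma$, its cosine is $\Re(\gamma+1/s)\,|p|\ge\sin\theta$. This proves the first claim.

A positive real function satisfies $|\arg q_i(s)|\le\arg s$ on $\mathcal Q$ [13]. Since $\Re\,q_i>0$, this gives $\arg y_i\in[0,\pi)$. Finally, $y_i=p\,(1+\gamma s)q_i$, so Condition 1.3 gives $\arg y_i\le(\frac\pi2-\theta)+\frac\pi2$. ∎

The next lemma is used in all the sufficiency proofs. Fix $s\in\mathcal Q$, an angle $\beta$, and a vector $\psi$ with $L(s)\psi=0$. Write $I(w)=\Im(e^{-\mathrm j\beta}w)$. For an endpoint $i$ of a line $e$, let $w_{e,i}=b^{\rm ac}_e\psi_i$ on AC lines and $w_{e,i}=sg^{\rm dc}_e\psi_i/k_i$ on DC lines. For $e$ oriented from $i$ to $l$, set
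$$J_e=w_{e,i}-w_{e,l},\qquad F_e=I(\mathrm jJ_e),\qquad c_e=\tfrac12I(w_{e,i}+w_{e,l}).$$
The equation $L\psi=0$ says that $J$ has zero net flow at each bus. The same then holds for $F$.

**Lemma 5.** *The matrix $Y(s)$ is nonsingular if*

- *(a) each $e^{-\mathrm j\beta}y_i\psi_i$ is nonzero and has argument in $(0,\pi]$;*
- *(b) $c_e>0$ on every line;*
- *(c) $\sum_{e\in C}F_e/c_e<2\pi$ for every oriented simple cycle $C$ along which all $F_e>0$.*

*Proof.* By (a), $\Psi=\operatorname{diag}(\psi)$ is invertible. Suppose that $Y\Psi x=0$. The line $e=(i,l)$ contributes
$$\overline{(x_i-x_l)}(w_{e,i}x_i-w_{e,l}x_l)=\tfrac{w_{e,i}+w_{e,l}}2|x_i-x_l|^2+\tfrac{J_e}2\big(|x_i|^2-|x_l|^2\big)+\mathrm jJ_e\Im(\bar x_ix_l)$$
to $x^*Y\Psi x$. The middle terms sum to zero because $J$ has zero net flow. Applying $I$ gives
$$0=\sum_iI(y_i\psi_i)|x_i|^2+\sum_ec_e|x_i-x_l|^2+\sum_eF_e\Im(\bar x_ix_l).\tag{5}$$

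Orient the lines so that $F\ge0$. Decompose $F$ into flows $t_C>0$ around oriented simple cycles, so that $\sum_{C\ni e}t_C=F_e$. Let $R<2\pi$ bound all the sums in (c).

The sum of $\Im(\bar x_ix_l)$ around $C$ is twice the signed area of the polygon with vertices $x_i$. By the isoperimetric inequality, the signed area of a closed curve is at most its squared length divided by $4\pi$ in absolute value, even if the curve crosses itself [14]. With the Cauchy–Schwarz inequality, this yields
$$\Big|\sum_{e\in C}\Im(\bar x_ix_l)\Big|\le\frac1{2\pi}\Big(\sum_{e\in C}|x_i-x_l|\Big)^2\le\frac R{2\pi}\sum_{e\in C}\frac{c_e}{F_e}|x_i-x_l|^2.$$
Multiply by $t_C$ and sum over $C$. The last sum in (5) is then at most $R/2\pi$ times the second in absolute value. The first sum is nonnegative, so $x$ is constant.

Finally, $0=\mathbf 1^{\mathsf T}Y\Psi x=x_1\sum_iy_i\psi_i$. This sum is nonzero by (a), so $x=0$. ∎

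All the instability results come from the following construction.

**Lemma 6.** *Fix line strengths on $\mathcal G$, numbers $\tau_r\ge0$, buses $a,b$, a set $S$ of terminals, and $\omega,\epsilon>0$. Let $\Phi_S=\sum_{i\in S}\Phi^{ab}_i$, and suppose that $\epsilon\,\Re\,\Phi_S(\mathrm j\omega)>1$. Then some system on $\mathcal G$ has a pole with positive real part. Its terminals have $T_i=\tau_r+(1+\epsilon)\gamma$ on $S$ and $T_i=\tau_r+\gamma$ off $S$. All its other buses have $k_i=1+\gamma s$.*

*Proof.* With these time constants, regard $L$ on the buses of $\mathcal G$ as a function of $(s,\gamma)$. At $\gamma=0$ it equals $L_0(s)$. Near $(\mathrm j\omega,0)$, it therefore becomes invertible when row and column $b$ are deleted. Since $\mathbf 1^{\mathsf T}L=0$, its kernel is spanned by a holomorphic vector $\psi(s,\gamma)$ with $\psi_b=1$ and $\psi(s,0)=\mathbf 1$.

Let $\mathbf 1_S$ be the indicator vector of $S$. Differentiating $L\psi=0$ at $\gamma=0$ gives
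$$L_0\,\partial_\gamma\psi=\epsilon\sum\nolimits_rz_r^2L^r_{\rm dc}\mathbf 1_S.$$
Multiplying by $u^{\mathsf T}$ from (2) gives $\partial_\gamma\psi_a=\epsilon s\,\Phi_S(s)$. Now consider
$$f(s,\gamma)=\frac{s^2\psi_a(s,\gamma)}{1+\gamma s}+\omega^2.$$
At $\gamma=0$, it has the simple zero $\mathrm j\omega$, with $\partial_sf=2s$ and $\partial_\gamma f=s^3(\epsilon\Phi_S-1)$. This zero moves with velocity
$$\frac{{\rm d}s}{{\rm d}\gamma}=\frac{\omega^2}2\big(\epsilon\Phi_S(\mathrm j\omega)-1\big).$$
We can thus fix a small $\gamma>0$ for which $f$ has an isolated zero $s_0$ near $\mathrm j\omega$ with $\Re\,s_0>0$.

For $\sigma>0$, give each bus of $\mathcal G$ the dynamics $g_i^{-1}=\sigma^2s$. Attach a condenser $c$ with $g_c^{-1}=\sigma s$ to $a$ through unit susceptance. Attach a generator $o$ with $g_o^{-1}=s+1$ to $b$ through susceptance $\sigma\omega^2$. Conditions 1 and 2 hold for this system.

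Replace row $b$ of $Y$ by the sum of all rows except row $o$, divided by $\sigma$. Applied to $x$, the new row gives
$$\frac{s^2x_c}{1+\gamma s}+\omega^2(x_b-x_o)+\sigma\sum_{i\in\mathcal G}\frac{s^2x_i}{k_i}.$$
The new matrix is polynomial in $\sigma$ and has determinant $\sigma^{-1}\det Y$. At $\sigma=0$ and for $s$ near $s_0$, its other rows say that $x_o=0$, $x_c=x_a$, and $x=x_b\psi$ on $\mathcal G$. The new row then equals $x_bf$.

The determinant at $\sigma=0$ therefore has an isolated zero at $s_0$. By Hurwitz's theorem, $\det Y$ has a zero with positive real part for small $\sigma>0$. Since $Y$ is holomorphic there, this point is a pole of $H$. ∎

### B. Proof of the Main Results

*Proof of Lemma 1.* For a spanning tree $\mathcal T$, let $w_{\mathcal T}$ be the product of its weights. By Kirchhoff's theorems [15], $\sum_{\mathcal T}w_{\mathcal T}$ is the determinant of $L_0$ with row and column $b$ deleted. Moreover, the flow in (2) is the average of the unit flows along the tree paths from $a$ to $b$, with weights $w_{\mathcal T}$. These are rational identities, so they hold for complex weights. Hence
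$$\phi_i^{ab}=\frac{\sum_{\mathcal T}\xi_{\mathcal T}w_{\mathcal T}}{\sum_{\mathcal T}w_{\mathcal T}},\qquad \xi_{\mathcal T}\in\{-1,0,1\}.\tag{6}$$

Factor $L_{\rm ac}=B_0^{\mathsf T}B_0$ and $|z_r|L_{\rm dc}^r=B_r^{\mathsf T}B_r$ with real matrices having $n-n_{\rm ac}$ and $m_r-1$ rows. Stack them and delete column $b$. The result $B$ has size $(n-1+\mu)\times(n-1)$, and
$$\sum|w_{\mathcal T}|=\det B^{\mathsf T}B,\qquad \sum w_{\mathcal T}=\det B^{\mathsf T}UB.$$
Here $U$ is diagonal and unitary, with entries in one quadrant.

Complete $V=B(B^{\mathsf T}B)^{-1/2}$ to a real orthogonal matrix $[V\ W]$. By Jacobi's identity, complementary principal minors of a unitary matrix have equal modulus. Therefore
$$\frac{|\sum w_{\mathcal T}|}{\sum|w_{\mathcal T}|}=|\det V^{\mathsf T}UV|=|\det W^{\mathsf T}UW|.$$
The $\mu$ eigenvalues of $W^{\mathsf T}UW$ lie in the convex hull of the diagonal entries of $U$, so each has modulus at least $1/\sqrt2$. With (6) and $|1+\tau_rp|\ge1$, this proves $\Lambda\le2^{\mu/2}$.

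For the lower bound, let $a,b$ be the ends of a DC line and take all $\tau_r=0$. As the conductance of that line grows, $\Phi_a^{ab}\to1$.

For the last claim, let $E=\sum_e|w_e||u_i-u_l|^2$ and $w_{\min}=\min_e|w_e|$. The Cauchy–Schwarz inequality along a path from $a$ to $b$ gives
$$E/\sqrt2\le|u^*L_0u|=|u_a-u_b|\le\sqrt{nE/w_{\min}},$$
so $E\le2n/w_{\min}$. Consider the line type that attains $w_{\min}$. On lines of this type, the squared moduli of the flows sum to at most $\kappa w_{\min}E\le2n\kappa$. Their net flow out of any bus thus has modulus at most $n\sqrt{2\kappa}$. The AC and DC net flows add up to $0$ or $\pm1$, which proves the claim. ∎

*Proof of Lemma 2.* 1) By conjugation, take $p\in\mathcal Q$. Each DC weight is then the admittance of at most one capacitor and one resistor in parallel. For a DC line $e=(i,l)$, solve $L_0v=w_e(\mathbf e_i-\mathbf e_l)$. The vector $v$ is not constant, and all weights lie in one quadrant. Hence
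$$|w_e||v_i-v_l|=|v^*L_0v|\ge|w_e||v_i-v_l|^2$$
and $0<|v_i-v_l|\le1$. By symmetry of $L_0$, the flow $w_e(u_i-u_l)$ equals $v_a-v_b$, so its modulus is at most $A_N$. Summing over the DC lines at a terminal proves the claim.

2\) Take a circuit with at most $N-1$ capacitors and $|v_a-v_b|>A$. Insert a small resistance at both ends of each capacitor. Add small conductances until the resistors connect all nodes. By continuity, we can keep $|v_a-v_b|>A$. The Laplacian of the circuit maps $v$ to $y_{\rm in}(\mathbf e_1-\mathbf e_2)$ for some $y_{\rm in}$.

Regard resistors as AC lines and capacitors as DC lines, and add a DC line of conductance $g$ between nodes 1 and 2. For $p=\mathrm j$ and $\tau_r=0$, symmetry of $L_0$ gives
$$\Phi^{ab}_1(\mathrm j)=\frac{\mathrm jg}{y_{\rm in}+\mathrm jg}(v_a-v_b).$$
A large $g$ proves the claim.

To study $A_N$, we use *light loading*: attach new nodes to a circuit by admittances scaled by $t\to0$. After division of the new node equations by $t$, the limiting system is block triangular and invertible. So the old voltages converge to their unloaded values, and the new voltages converge to the solution with those values as boundary data.

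Attaching the input of one circuit to the output pair of another in this way gives $A_{N+M}\ge A_NA_M$. Part 2 and Lemma 1 give $A_N\le2^{(N+1)/2}$. By Fekete's lemma, $\varrho$ exists and is at most $\sqrt2$.

For the lower bound, let $\zeta=0.9\,e^{-\mathrm j\pi/3}$ and
$$w=-(1+\zeta+\zeta^2+\zeta^3+\zeta^4)=0.01205+1.0539\,\tfrac{\sqrt3}2\,\mathrm j.$$
This is the admittance of one capacitor in parallel with one resistor, and $w(1-\zeta)+(1-\zeta^5)=0$.

One capacitor and one resistor produce the voltage $(1+\mathrm j)/2$ from $0$ and $1$. Light loading by three resistors produces any interior point of the triangle with these three vertices, to any accuracy. Choose an interior point $\nu_*$ and a small $c\ne0$, and produce the voltages $\nu_l=\nu_*+c\zeta^{-l}$ for $l=0,\dots,4$.

For $l\ge5$, lightly attach a new node to the nodes with voltages $\nu_{l-1}$ and $\nu_{l-5}$, with admittances in the ratio $w:1$. Its limiting voltage solves
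$$w(\nu_l-\nu_{l-1})+(\nu_l-\nu_{l-5})=0,$$
so again $\nu_l=\nu_*+c\zeta^{-l}$. Each step uses one capacitor. Hence $\varrho\ge1/|\zeta|=10/9$. ∎

*Proof of Theorem 1.* We prove a slightly stronger statement. Suppose that $\tau_r\ge0$ and $\bar\delta$ satisfy $0\le T_i-\gamma-\tau_r\le\bar\delta$ at every terminal. Suppose that $\bar\Lambda\ge1$ bounds all $|\Phi_i^{ab}(p)|$ for these $\tau_r$ and the actual line strengths. We show that $\bar\delta\le\gamma/(4m^2\bar\Lambda)$ implies stability. The theorem follows by taking $\gamma+\tau_r$ to be the smallest $T_i$ on subnetwork $r$. The bound (3) follows by taking it to be the smallest $T_i$ over all terminals.

Fix $s\in\mathcal Q$, with $p$ and $\theta$ as in (4). Then $z_r=s/(1+(\gamma+\tau_r)s)$. At each terminal,
$$\frac s{k_i}=z_r(1+\eta_i),\qquad \eta_i=\frac{(\gamma+\tau_r-T_i)s}{1+T_is},\qquad|\eta_i|\le\frac{\bar\delta|p|}{|1+\tau_rp|}.$$
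Set $\eta_i=0$ and $\phi_i^{ab}=0$ at the other buses. Then $L=L_0+\tilde L\operatorname{diag}(\eta)$. With $t=m\bar\Lambda\bar\delta|p|$, we have
$$t\le\frac{\sin\theta}{4m}\le\frac18,\qquad\sum_i|\phi_i^{ab}\eta_i|\le t,\qquad|\eta_i|\le\frac t2.$$

Fix a bus $b$. By the contraction principle, the equations
$$\psi_a=1-\sum\nolimits_i\phi_i^{ab}\eta_i\psi_i\qquad\text{for all }a$$
have a solution with $\|\psi\|_\infty\le8/7$. To see that $L\psi=0$, solve $L_0v=-\tilde L\operatorname{diag}(\eta)\psi$ with $v_b=0$. Multiplying by $u^{\mathsf T}$ from (2) gives $v_a=\psi_a-1$ for every $a$. Thus $L_0\psi=L_0v$, which is the required equation.

Let $\chi=\sin(\theta/2)$. Both $|\psi_i-1|$ and $|(1+\eta_i)\psi_i-1|$ are at most
$$12t/7\le\chi/m\le\chi/2.$$
Take $\beta=-\theta/2$. Then $I(w)\ge\chi|w|$ whenever $\arg w\in[0,\pi-\theta]$. By Lemma 4, this applies to every $y_i$ and every $w_e$. Hence $I(y_i\psi_i)\ge\chi|y_i|/2$ and $c_e\ge\chi|w_e|/2$. This proves (a) and (b) of Lemma 5.

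Now take a simple cycle $C$ along which $F_e>0$. On AC lines, $F_e/w_e=I(\mathrm j\psi_i)-I(\mathrm j\psi_l)$ telescopes, so $C$ contains a DC line. Split $C$ into single DC lines and maximal AC paths. The pieces start at distinct terminals, so there are at most $m$ of them. Each contributes at most $2\chi/m$ to $\sum F_e/|w_e|$. Therefore
$$\sum_{e\in C}\frac{F_e}{c_e}\le m\cdot\frac{2\chi}{m}\cdot\frac2\chi=4<2\pi.$$
Lemmas 5 and 3 complete the proof. ∎

*Proof of Theorem 2.* A spanning tree contains at most $m_r-1$ lines of DC subnetwork $r$. Clearing the factors $(1+\tau_rp)^{m_r-1}$ in (6) shows that $\Phi=\Phi_i^{ab}$ is a real rational function of degree at most $m$. By Lemma 1, it lies in $\mathscr H_\infty$.

We use two standard facts about the Hankel norm $\|\Phi\|_{\rm H}$, which is the largest Hankel singular value [16]. First, $\|\Phi-\Phi(\infty)\|_\infty$ is at most twice the sum of the Hankel singular values, and hence at most $2m\|\Phi\|_{\rm H}$. Second, $\|\Phi\|_{\rm H}\le\sup_\omega|\Phi(\mathrm j\omega)+Q(\mathrm j\omega)|$ for every proper rational $Q$ whose poles have positive real part. The choice $Q(p)=\Phi(-p)$ gives $\|\Phi\|_{\rm H}\le2\sup_\omega|\Re\,\Phi(\mathrm j\omega)|$. Since $\Phi(\infty)$ is real,
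$$\|\Phi\|_\infty\le(4m+1)\sup_{\omega>0}|\Re\,\Phi(\mathrm j\omega)|.\tag{7}$$

If $\epsilon\Lambda>4m+1$, choose the data in (2) so that $\epsilon\|\Phi\|_\infty>4m+1$. By (7), $\epsilon|\Re\,\Phi(\mathrm j\omega)|>1$ for some $\omega>0$. Exchange $a$ and $b$ if the real part is negative, and apply Lemma 6 with $S=\{i\}$. ∎

*Proof of Theorem 3.* A topology with at most $N$ DC lines has $m\le2N$. Theorem 1 and part 1 of Lemma 2 give the lower bound.

If $\epsilon>(8N+1)/A_{N-1}$, part 2 of Lemma 2 supplies a network of the stated form with all $\tau_r=0$ and $\epsilon\|\Phi_i^{ab}\|_\infty>8N+1\ge4m+1$. Then (7) and Lemma 6 give the unstable system, as in the preceding proof. The asymptotic formula follows from the definition of $\varrho$. ∎

*Proof of Theorem 4.* For the stability claims, it suffices to verify the hypotheses of Lemma 5 at each $s\in\mathcal Q$.

1\) The interconnection graph is a tree. We can therefore choose $\psi$ with nonzero entries so that $\psi_i$ is constant on each AC subnetwork and $\psi_i/k_i$ is constant on each DC subnetwork. Then $J=0$, so $L\psi=0$ and (c) holds trivially.

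For two terminals of subnetwork $r$,
$$|\log k_i-\log k_l|=\Big|\int_{T_l}^{T_i}\frac{s\,{\rm d}T}{1+Ts}\Big|\le\delta_r|p|.$$
Continue the arguments of the $\psi_i$ along the tree. Any two then differ by at most $\gamma|p|=\sin\theta<\theta$. Choose $\beta$ so that they all lie in $(\beta,\beta+\theta]$. Lemma 4 now gives (a) and (b). In particular, $\delta\le\gamma/h$ implies stability.

For the converse, choose $a$ and $b$ whose AC subnetworks are joined by a path through $h$ DC subnetworks. Let $S$ consist of the $h$ terminals at which this path enters them. The factors $\phi^{ab}_i$ form a unit flow on the tree. With all $\tau_r=0$, we obtain $\Phi_S=h$, so Lemma 6 applies to every $\epsilon>1/h$.

2\) If $\mu=0$, part 1 applies. Otherwise, the AC graph is connected. Let the DC line have conductance $g$ and join buses 1 and 2, with $T_1-T_2=\delta\le\gamma$. Let $v$ solve
$$L_{\rm ac}v=b_{\rm eff}(\mathbf e_2-\mathbf e_1),\qquad v_1=0,\quad v_2=1,$$
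where $b_{\rm eff}>0$ is the effective susceptance. The maximum principle gives $0\le v_i\le1$. Set
$$\lambda=\frac{sg}{b_{\rm eff}},\qquad d=k_1-k_2=\delta s,\qquad\psi_i=k_1\Big(1+\frac{k_2}\lambda\Big)-d\,v_i.$$
On the DC line, $w_{e,1}=b_{\rm eff}(\lambda+k_2)$ and $w_{e,2}=b_{\rm eff}(\lambda+k_1)$. Their difference $-b_{\rm eff}d$ cancels the AC injection at bus 1, and likewise at bus 2. Thus $L\psi=0$.

By Lemma 4, $|1+k_2/\lambda|>1$ and $\nu=-\arg(1+k_2/\lambda)\in[0,\frac\pi2-\theta]$. Take $\beta=\arg\psi_1-\theta$. Measured from the direction $\beta$, the arguments of $\psi_1$, $k_1$, and $s$ are, respectively,
$$\theta,\qquad\theta+\nu\in[\theta,\tfrac\pi2],\qquad\varphi=\theta+\nu+\arg(s/k_1)\in[\theta,\pi-\theta].$$
Since $|k_1|\sin\theta\ge\gamma|s|\ge|d|$, we get $I(\psi_1)>|d|$, $I(k_1)\ge|d|$, and $I(\lambda)>0$. For $0\le t\le1$, the Cauchy–Schwarz inequality then gives
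$$I(\psi_1-td)>|d|(1-t\sin\varphi)\ge|d||\cos\varphi|\sqrt{1-t^2}.\tag{8}$$

Thus $I(\psi_i)>0$. Also, $\Im(\psi_i/\psi_1)\le0$ because $\varphi-\theta\in[0,\pi]$. So each $e^{-\mathrm j\beta}\psi_i$ has argument in $(0,\theta]$. This proves (a), and it proves (b) on AC lines. On the DC line,
$$c_e=b_{\rm eff}\,I(\lambda+k_1-d/2)>b_{\rm eff}|d|/2\ge|F_e|/2.$$

On an AC line, $F_e=b_e^{\rm ac}(v_l-v_i)|d|\cos\varphi$. A cycle along which $F_e>0$ therefore consists of the DC line and an AC path on which $v$ is strictly monotone. By (8), each line of that path satisfies
$$\frac{F_e}{c_e}\le\frac{|v_i-v_l|}{\sqrt{1-(v_i+v_l)^2/4}}.$$
These terms form a midpoint sum for $\int_0^1(1-t^2)^{-1/2}{\rm d}t=\pi/2$. The integrand is convex, so the sum is at most the integral. The total around the cycle is at most $2+\pi/2<2\pi$, which proves (c).

For the converse, take $\tau_1=0$, $a=1$, $b=2$, and $S=\{1\}$. Then $\Phi_S(\mathrm j)=\mathrm jg/(b_{\rm eff}+\mathrm jg)\to1$ as $g\to\infty$. Lemma 6 therefore applies to every $\epsilon>1$. ∎
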